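# GENERALIZATION ERROR OF DYNAMIC TREATMENT REGIMES FOR BINARY OUTCOMES: A COMPUTATIONAL DICHOTOMY IN THE LINK FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A-learning estimates an optimal dynamic treatment regime (DTR) from a model for the treatment effect, with the main effect left unspecified. For continuous outcomes, an $l_1$ penalty makes this feasible in high dimensions. We ask whether the same is possible for a binary outcome whose treatment effect is linear on the scale of a link function. The answer is decided by collapsibility. For identity and log-type links, a polynomial rate of convergence is attainable in polynomial time. For every other smooth link, including the logit and the probit, such a method would solve the noisy parity problem on $N$ bits in time $2^{O(N^{2/3})}$. If sparse noisy parities are hard, no polynomial-time method is even uniformly consistent. We also determine what can be achieved for these links. With $J\ge n$ features and $J^k$ statistical queries of accuracy $n^{-1/2}$, the optimal regret is
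$$\exp\big\{-\Theta\big(\min\{k,\ \sqrt{\log n}+\log k\}\big)\big\}.$$
The upper bound is attained from $n$ trajectories for any fixed number of stages and treatments, any covariate distribution and an unknown link. The results extend to ordinal outcomes and grouped survival times.

*Key words and phrases.* A-learning, binary outcome, calibration, computational lower bound, noncollapsibility.

## 1. Introduction

Many trials in chronic disease have a binary endpoint, such as remission or survival to a fixed date. A dynamic treatment regime (DTR) chooses each treatment in the light of the patient's record so far, and an optimal DTR maximizes the chance of success. Only the treatment effects matter for this choice. The main effect of the history, which describes prognosis, is often much harder to model.

A-learning (Murphy (2003), Robins (2004)) takes advantage of this. For continuous outcomes, models for the treatment effect combine well with penalization (Qian and Murphy (2011), Shi et al. (2018)). Oh, Qian and Cheung (2022) give bounds for $l_1$-penalized A-learning which, under known propensity scores, do not require a correct model for the main effect. Their estimator runs in polynomial time and converges at a polynomial rate. They leave open the extension to binary, ordinal and censored outcomes.

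Existing methods for binary outcomes are of two kinds. Regression-based methods usually model the log odds ratio. Their doubly robust versions need a correct model for the main effect, or for treatment among subjects with a given outcome, and randomization supplies neither (Tchetgen Tchetgen, Robins and Rotnitzky (2010), Bian et al. (2024); see also Gao and Hastie (2021)). The difficulty is noncollapsibility: averaging over a prognostic variable distorts the treatment coefficient unless the regression is linear or exponential (Gail, Wieand and Piantadosi (1984)). Direct methods maximize an estimate of the value and need no model for the main effect (Kitagawa and Tetenov (2018), Sakaguchi (2021)). They converge at polynomial rates, but they require a combinatorial search.

The distortion of a coefficient does not settle whether a tractable method exists, since a decision needs only the sign of the effect. In this paper we answer the question with three results.

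1. **A dichotomy.** Collapsible links admit a polynomial rate in polynomial time. Under standard hardness assumptions on noisy parities, no other link does, and even consistency is out of reach. This holds in a one-stage randomized trial with orthogonal features and a sparse treatment effect.
2. **An algorithm for every link.** A calibrated form of regression-based learning attains regret $\epsilon$ in time $(J/\epsilon)^{O(\log(1/\epsilon))}$, where $J$ is the number of features. It needs no knowledge of the link and no condition on the covariate distribution.
3. **The optimal trade-off.** In the statistical query model, we find the best regret for each sample size and computing budget, up to a constant factor in the exponent.

The closest earlier work concerns halfspaces with Massart noise. Chen et al. (2020) and Chandrasekaran et al. (2024) give polynomial-time algorithms for perturbed generalized linear models. These compete with an upper envelope of the noise and do not guarantee vanishing regret. General methods that compete with the best rule take time exponential in a power of the inverse margin (Shalev-Shwartz, Shamir and Sridharan (2011)). Quasi-polynomial algorithms based on polynomial certificates are known for Gaussian and similarly regular covariates (Diakonikolas et al. (2020, 2022a)). Hardness results appear in Chen et al. (2020) and Diakonikolas et al. (2022a, 2022b). Their noise is not tied to the distance from the decision boundary. A link forces the treatment effect to be comparable to that distance, so those results do not apply here. This same comparability makes our distribution-free algorithm possible.

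Section 2 sets out the model and the algorithm. Section 3 gives generalization error bounds, and Section 4 gives the lower bounds. Section 5 treats ordinal and censored outcomes, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. Regression-based learning with a link function

We observe $n$ independent copies of $(O_1,A_1,\dots,O_T,A_T,Y)$ from a law $P$. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$, the treatment $A_t$ lies in a finite set $\mathcal A_t$, and $Y\in[0,1]$. We assume throughout:

(C1) Consistency and sequential ignorability hold.

(C2) The propensity scores are known and satisfy $p_t(a|h)\ge 1/S$ for a constant $S\ge2$.

A DTR $\pi=(\pi_1,\dots,\pi_T)$ has value $V(\pi)=E_\pi Y$. Put $V^o_{T+1}=Y$, and define
$$Q^o_t(H_t,A_t)=E[V^o_{t+1}|H_t,A_t],\qquad V_t^o=\max_aQ^o_t(H_t,a).$$
Let $\bar P$ and $\bar E$ refer to trajectories in which all treatments are uniformly randomized. The ratio $d\bar P/dP$ is known and is at most $S^T$, so expectations under $\bar P$ can be estimated by weighting. With $\ell_t=V_t^o-Q_t^o(H_t,\pi_t(H_t))$, the identity of Murphy (2005) gives
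$$\mathrm{Reg}(\pi):=\max_{\pi'}V(\pi')-V(\pi)=\sum_{t=1}^TE_\pi\ell_t\le S^T\sum_{t=1}^T\bar E\ell_t. \tag{2.1}$$

By a *link* we mean a twice continuously differentiable function $G:I\to(0,1)$ with $G'>0$, where $I$ is a compact interval with nonempty interior. We call $G$ *collapsible* if $G''/G'$ is constant, that is, if $G(x)$ is affine in $x$ or in $e^{\lambda x}$. Risk differences and risk ratios correspond to collapsible links. The logit, probit and complementary log-log models do not.

Let $\Phi_t(h,a)\in[-1,1]^J$ be known features. The model $\mathcal P_G$ consists of the laws with binary $Y$ for which
$$Q^o_t(h,a)=G\big(m_t(h)+\Phi_t(h,a)^{\mathsf T}\theta_t\big),\qquad \|\theta_t\|_1\le1,\qquad t=1,\dots,T, \tag{2.2}$$
with the argument of $G$ in $I$. The main effects $m_t$ are otherwise arbitrary. Any other fixed bound on $\|\theta_t\|_1$ can be absorbed by rescaling $G$.

Our general upper bound needs less. It assumes that, for all $t,h,a,a'$,
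$$Q_t^o(h,a)-Q_t^o(h,a')=w\,\{\Phi_t(h,a)-\Phi_t(h,a')\}^{\mathsf T}\theta_t+\xi,\qquad L^{-1}\le w\le L,\quad|\xi|\le\eta. \tag{2.3}$$
Here $\|\theta_t\|_1\le1$, and $w$ and $\xi$ may depend arbitrarily on $(t,h,a,a')$. By the mean value theorem, (2.2) implies (2.3) with $\eta=0$ and any $L$ such that $L^{-1}\le G'\le L$. The term $\xi$ allows for misspecification, which is to be expected at nonterminal stages.

Below, $K$ denotes constants that depend only on $S$ and $T$. The positive constants $c,C,k_0,n_0$ may also depend on $L$ or $G$. Their values may change between occurrences.

The algorithm has parameters $d\in\{0,1,\dots\}$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. It also uses a closed interval $\mathcal R\subset[0,1]$ containing the range of $Q_T^o$; the choice $[0,1]$ is always allowed. Fix a grid of at most $2/\epsilon$ points of $\mathcal R$ that comes within $\epsilon$ of every point of $\mathcal R$.

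Given working functions $q_t(h,a)\in\mathcal R$, let $\mathbf g_t(h)$ be the vector $(q_t(h,a))_{a\in\mathcal A_t}$ rounded to the grid. Let $\hat\pi_t(h)$ be the first treatment that maximizes this vector. Put $v_t=q_t(H_t,\hat\pi_t(H_t))$ and $v_{T+1}=Y$. A *stage-$t$ test* is a function
$$\psi(H_t,A_t)=\prod_{i=1}^t1\{\mathbf g_i(H_i)=\mathbf g^{(i)},\ A_i=a_i\}\,M_i(H_i),$$
where $\mathbf g^{(i)}$ is a grid vector, $a_i\in\mathcal A_i$, and $M_i$ is a monomial of degree at most $2d+2$ in the coordinates of $(\Phi_i(H_i,a))_{a\in\mathcal A_i}$. We say that $q_1,\dots,q_T$ are *calibrated* if
$$\big|\bar E[\psi\,\{v_{t+1}-q_t(H_t,A_t)\}]\big|\le\delta\quad\text{for every $t$ and every stage-$t$ test }\psi. \tag{2.4}$$

The calibrated learning algorithm proceeds as follows.

1. Start with each $q_t$ equal to a constant in $\mathcal R$.
2. Estimate all the expectations in (2.4) to within $\delta/4$, using a fresh batch of subjects.
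3. If no estimate exceeds $3\delta/4$ in absolute value, return $\hat\pi$.
4. Otherwise choose one that does, with stage $t$, test $\psi$ and sign $\sigma$. Replace $q_t$ by the projection of $q_t+\sigma\delta\psi/2$ onto $\mathcal R$, and go to step 2.

The function $\psi$ in step 4 is frozen at the time of the update. The loop is the multicalibration procedure of Hébert-Johnson et al. (2018), applied to Bellman residuals. Gollakota et al. (2023) used calibration to handle an unknown link in single-index regression. What is new here is that (2.4) forces near-optimal decisions, although the $q_t$ need not be close to the Q-functions.

## 3. Generalization error bounds for calibrated learning

### 3.1. Relationship between value and calibration

**THEOREM 1.** *Assume (2.3). If $q_1,\dots,q_T$ are calibrated, then*
$$\mathrm{Reg}(\hat\pi)\le C\big\{\eta+\epsilon+e^{-d/L^2}+\delta\,\epsilon^{-K(d+1)}\big\}. \tag{3.1}$$
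*If $P\in\mathcal P_G$ with $G$ collapsible, $\mathcal R=G(I)$ and $d=0$, then $\mathrm{Reg}(\hat\pi)\le C(\epsilon+\delta\epsilon^{-K})$.*

The proof is in Appendix A. It rests on two observations. First, on a set where the fitted effect is $\gamma>0$, the linear scores compatible with that effect lie in $[\gamma/L,L\gamma]$. A polynomial of degree about $2d$ separates this interval from the negative scores with an error exponentially small in $d$. Second, the regret at later stages is small under every nonnegative polynomial weighting of the past. Earlier stages can therefore treat it as a uniformly small perturbation, even though their test polynomials take very large values.

### 3.2. Accuracy of the estimated DTR

For an integer $k$, define
$$\Lambda(k,n)=\min\{k,\ \sqrt{\log n}+\log k\}.$$

**THEOREM 2.** *Let $n_0\le n\le J\le e^{\sqrt n}$ and $k_0\le k\le n$.*

(i) *There is an estimator, computable in time $J^kn^{O(1)}$ without knowledge of $L$ or $\eta$, such that under (2.3)*
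$$E\,\mathrm{Reg}(\hat\pi)\le C\eta+e^{-c\Lambda(k,n)}.$$

(ii) *If $G$ is collapsible, there is an estimator computable in time polynomial in $n$ and $J$ such that $E\,\mathrm{Reg}(\hat\pi)\le n^{-c}$ on $\mathcal P_G$.*

PROOF. We first count the rounds of the algorithm when all its estimates are accurate. The function $\bar E[v_{t+1}|H_t,A_t]$ takes values in $\mathcal R$ and changes only when $q_{t+1}$ does. At an update of $q_t$, the expectation in (2.4) has sign $\sigma$ and size at least $\delta/2$, and $|\psi|\le1$. The update therefore lowers
$$\bar E\{q_t-\bar E[v_{t+1}|H_t,A_t]\}^2\in[0,1]$$
by at least $\delta^2/4$. So the numbers of updates satisfy $n_t\le4\delta^{-2}(n_{t+1}+1)$, with $n_{T+1}=0$. There are at most $K\delta^{-2T}$ rounds, and we stop after that many in any case. Each round has at most $\epsilon^{-K}J^{K(d+1)}$ tests. The $q_t$ are evaluated by replaying the updates.

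Take $\delta=\epsilon^{K(d+1)+1}$, with $K$ large enough for both this count and Theorem 1. For (ii), take $d=0$ and $\epsilon=n^{-c_1}$. For (i) with $\log k\le\sqrt{\log n}$, take
$$d=\lfloor c_1\min(k,\sqrt{\log n})\rfloor,\qquad\epsilon=e^{-d}.$$
If $c_1=c_1(S,T)$ is small, then $\delta^{-2T-2}\le n^{1/4}$. At most $J^k$ expectations are then estimated in (i), and at most $J^{k_0}$ in (ii).

By Hoeffding's inequality, batches of size $K\delta^{-2}(d+1)\log J$ make all the estimates accurate with probability at least $1-1/n$. Together the batches use at most $Kn^{3/4}(d+1)\le n$ subjects. Theorem 1 now gives (ii). It also gives this case of (i), because here $\Lambda\le2\min(k,\sqrt{\log n})$.

If $\log k>\sqrt{\log n}$, then $\Lambda\le2\log k$, and we use a direct search with Maurey's sampling argument. Let $k'=\lfloor\min\{k/(2T),n^{1/4}\}\rfloor$. Consider the regimes that maximize $\Phi_t^{\mathsf T}\tilde\theta_t$ at each stage, where $\tilde\theta_t$ is an average of $k'$ vectors from $\{0,\pm e_1,\dots,\pm e_J\}$. There are at most $J^k$ such regimes.

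Draw the $k'$ vectors independently with mean $\theta_t$. By (2.3),
$$\ell_t\le\eta+2L\max_a|\Phi_t(H_t,a)^{\mathsf T}(\tilde\theta_t-\theta_t)|,$$
and the right side has mean at most $\eta+2LS/\sqrt{k'}$. By (2.1), one of the regimes has regret at most $C(\eta+1/\sqrt{k'})$. With probability at least $1-1/n$, inverse probability weighting estimates all their values to within $C\sqrt{k'\log J/n}\le Cn^{-1/8}$. The empirical maximizer thus has expected regret at most $C(\eta+k^{-1/8})$. □

**REMARKS.**

1. No eigenvalue, margin or smoothness condition is used. The approximation error $\eta$ enters linearly.

2. When $\eta=0$, choosing $d$ of order $\log(1/\epsilon_0)$ gives regret $\epsilon_0$ in time $(J/\epsilon_0)^{O(\log(1/\epsilon_0))}$. The sample size needed is $\exp\{O(\log^2(1/\epsilon_0))\}\log J$.

3. We have not optimized the exponent in (ii). For the identity link, sharper rates under sparsity and eigenvalue conditions are the subject of Oh, Qian and Cheung (2022).

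## 4. Lower bounds for noncollapsible links

Our hard instances have one stage, with $A$ uniform on $\{0,1\}$ and
$$\Phi(h,a)=(a-\tfrac12)\phi(h),$$
where the coordinates of $\phi$ are orthonormal and take the values $\pm1$. We write $z=\phi^{\mathsf T}\theta$. Appending stages whose treatments have no effect gives instances with any $T$.

### 4.1. What the main effect can conceal

Noncollapsibility enters only through the following lemma. It says that an unnoticed binary prognostic factor can rescale the treatment effect while leaving the control arm unchanged.

**LEMMA 1.** *Let $G$ be noncollapsible. There are rational numbers $\beta_0\in(0,1)$ and $\beta_1>0$, a number $\kappa\in(0,1)$, and continuous functions $m_\pm(w,z)$ on $\{|w-1|\le\kappa,\ |z|\le\kappa\}$ such that $m_\pm+az\in I$ and*
$$\tfrac12G(m_++az)+\tfrac12G(m_-+az)=\beta_0+a\beta_1wz,\qquad a=0,1. \tag{4.1}$$

PROOF. Consider the continuously differentiable map
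$$(m_+,m_-,z)\mapsto\Big(\tfrac12\sum_\pm G(m_\pm),\ \ \tfrac12\sum_\pm\int_0^1G'(m_\pm+tz)\,dt,\ \ z\Big).$$
At $z=0$ its Jacobian determinant is $\{G'(m_+)G''(m_-)-G'(m_-)G''(m_+)\}/4$. This is nonzero at two interior points where $G''/G'$ differs. By the inverse function theorem, the map has a continuous inverse on an open set containing a rational point $(\beta_0,\beta_1,0)$. Evaluate the inverse at $(\beta_0,\beta_1w,z)$. □

### 4.2. Polynomial-time estimators

Fix $\rho\in(0,1)$. In the problem of learning parity with noise (LPN), one receives independent pairs $(x,y)$, with $x$ uniform on $\mathbb F_2^N$ and $y\in\{\pm1\}$. Either $E[y|x]=\rho(-1)^{b\cdot x}$ for a uniformly random secret $b$, or $y$ is an independent fair sign. The task is to decide which holds, with error probability at most $1/3$. In *$r$-sparse LPN*, the secret has exactly $r$ nonzero entries.

The best known running times are $2^{O(N/\log N)}$ for LPN (Blum, Kalai and Wasserman (2003)) and $N^{\Theta(r)}$ for sparse LPN (Valiant (2015)).

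**THEOREM 3.** *Let $G$ be noncollapsible. Suppose that an estimator, given $n$ trajectories with $J=n$ features, runs in polynomial time and returns a DTR that can be evaluated in polynomial time. Let $R_n$ be its largest expected regret over $\mathcal P_G$.*

(i) *If $R_n=O(n^{-c})$ for some $c>0$, then LPN can be solved in time $2^{O(N^{2/3})}$.*

(ii) *If $R_n\to0$, then there is a constant $C$ such that, for every sufficiently large fixed $r$, $r$-sparse LPN can be solved in time $O(N^{C\sqrt r})$.*

The proof is in Appendix B. Together with Theorem 2(ii), it gives the dichotomy.

**COROLLARY 1.** *Unless LPN can be solved in time $2^{O(N^{2/3})}$, a polynomial rate over $\mathcal P_G$ is attainable in polynomial time if and only if $G$ is collapsible.*

**REMARK.** The usual conditions for penalized regression do not help. In the instances used for (i), $E\Phi\Phi^{\mathsf T}$ is one quarter of the identity. The sparsity of $\theta$ and the reciprocal of the smallest absolute treatment effect are at most $n^{c'}$, where $c'>0$ can be made as small as we wish. The proof therefore also excludes any bound $n^{-c}$ multiplied by powers of the sparsity, of $\log J$ and of the constant in a margin condition. This is the form that the bounds of Oh, Qian and Cheung (2022) take when the treatment effect is correctly specified.

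### 4.3. The optimal regret for a given budget

A *statistical query* estimator (Kearns (1998)) adaptively chooses functions $f$ of one trajectory with values in $[0,1]$. For each, it receives $Ef$ up to an arbitrary error of at most $n^{-1/2}$. Its other computations are unrestricted. Let $\mathcal E_G(k,n,J)$ be the minimax expected regret over $\mathcal P_G$ among such estimators that make at most $J^k$ queries.

**THEOREM 4.** *Let $n_0\le n\le J$ and $k_0\le k\le n$. If $G$ is noncollapsible, then*
$$e^{-C\Lambda(k,n)}\le\mathcal E_G(k,n,J)\le e^{-c\Lambda(k,n)}. \tag{4.2}$$
*If $G$ is collapsible, then $\mathcal E_G(k,n,J)\le n^{-c}$.*

The proof is in Appendix C and uses no hardness assumption. For noncollapsible links there are three regimes.

| Budget $J^k$ | Optimal regret |
|---|---|
| $k\le\sqrt{\log n}$ | $e^{-\Theta(k)}$ |
| $\sqrt{\log n}\le k\le e^{\sqrt{\log n}}$ | $e^{-\Theta(\sqrt{\log n})}$ |
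| $e^{\sqrt{\log n}}\le k\le n$ | $k^{-\Theta(1)}$ |

**REMARKS.**

1. With polynomially many queries, the regret stays bounded away from zero. In those instances, the treatment effect and the main effect together involve only $O(k)$ independent binary covariates. A polynomial rate requires $\exp(n^{\Omega(1)})$ queries.

2. The instances also defeat richer working models. In the construction of Appendix C, the population logistic regression with all covariate interactions up to a prescribed order $d$ is constant within each arm. It recommends treatment for everyone, including the subgroup that is harmed.

3. Every $L>1$ admits a noncollapsible link with $L^{-1}\le G'\le L$. Theorems 3 and 4 therefore apply to (2.3) with $\eta=0$, even when the risk difference is within one percent of a sparse linear function.

## 5. Ordinal and censored outcomes

Let $T=1$ and let $Y$ take values in $\{0,1/\bar y,\dots,1\}$. Suppose that
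$$P(Y\ge y/\bar y\,|\,H,A)=F(x+c_y),\qquad x=m(H)+\Phi(H,A)^{\mathsf T}\theta\in I,\qquad y=1,\dots,\bar y, \tag{5.1}$$
with $\|\theta\|_1\le1$ and known $c_1>\dots>c_{\bar y}$. A logistic $F$ gives the proportional odds model, and a normal $F$ gives the ordered probit model. The choice $F(x)=\exp(-e^{-x})$ gives proportional hazards for a survival time that is recorded at $\bar y$ visits and censored at the last one.

**COROLLARY 2.** *For each of these three choices of $F$, Theorem 2(i), Theorem 3 and (4.2) hold with model (5.1) in place of $\mathcal P_G$.*

PROOF. The mean outcome is $\bar y^{-1}\sum_yF(x+c_y)$. Hence (2.3) holds with $\eta=0$, and the upper bounds follow.

The $2\bar y$ analytic functions $F'(\cdot+c_y)$ and $F''(\cdot+c_y)$ are linearly independent. In the logistic case they have poles of orders two and three, at locations that differ with $y$. In the other two cases they reduce, after removing a common factor, to exponential polynomials with distinct exponents in $x$ or in $e^{-x}$.

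Choose $2\bar y$ interior points at which these functions form a nonsingular matrix, and add fixed points until there are $2^i$ in all. Apply the proof of Lemma 1 to averages over these points. It yields $2^i$ main effects whose average outcome distribution is $\beta_0+awz\beta_1$. Here $\beta_0$ is a fixed, strictly positive probability vector and $\beta_1$ is a fixed vector, both rational.

In Appendix B, let $\zeta$ take $2^i$ values and read (B.2) as a probability vector. In Appendix C, form $\zeta$ from $i$ parities on disjoint sets, so that $2s$ becomes $(i+1)s$. The inner product there becomes a sum over outcome categories, and each term obeys the same bounds. Only the constants change. □

## 6. Conclusion

For continuous outcomes, randomization lets the analyst ignore prognosis at little computational cost. For binary outcomes, this benefit survives exactly on the collapsible scales, subject to the hardness of noisy parities. On the odds ratio scale, a tractable high-dimensional method with a polynomial rate needs further assumptions, such as a model for the main effect.

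The lower bounds are either conditional (Theorem 3) or confined to statistical queries (Theorem 4), and the constants in the two exponents of (4.2) do not match. We have kept the number of stages fixed and the risks away from zero and one. The calibrated algorithm establishes what is attainable, and we make no claim about its performance at the sample sizes of current trials. Our lower bounds do not cover survival times observed in continuous time.

## APPENDIX A: PROOF OF THEOREM 1

We first prove a one-dimensional inequality and then apply it by backward induction. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. Write $z_-=\max(-z,0)$.

**LEMMA 2.** *Let $\nu$ be a finite measure with total mass $|\nu|$. Let $z$ and $w$ be bounded measurable functions with $L^{-1}\le w\le L$, and let $\gamma\ge0$, $\epsilon_1>0$ and $\delta_1\ge0$. Suppose that every nonnegative polynomial $p$ of degree at most $2d+2$ satisfies*
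$$\Big|\int p(z)(wz-\gamma)\,d\nu\Big|\le\epsilon_1\int p(z)\,d\nu+\delta_1\|p\|.$$
*Then, with $C$ depending only on $L$,*
$$\int z_-\,d\nu\le C\big\{(\epsilon_1+\gamma e^{-d/L^2})|\nu|+\delta_1(2+1/\epsilon_1)^{2d+2}\big\}.$$

PROOF. Put $\delta_2=\delta_1(2+1/\epsilon_1)^{2d+2}$. Let $u$ be an affine function of $z$ with $\|u\|\le1+1/\epsilon_1$, and let $0\le j\le d$. Since
$$4u^{2j+1}=u^{2j}(u+1)^2-u^{2j}(u-1)^2,$$
the hypothesis gives
$$\int u^{2j+1}(wz-\gamma)\,d\nu\le\frac{\epsilon_1}2\int(u^{2j+2}+u^{2j})\,d\nu+\delta_2. \tag{A.1}$$

*Case $\gamma<10\epsilon_1$.* Take $u=z/(12L\epsilon_1)$ and $j=0$. Then
$$u(wz-\gamma)\ge12\epsilon_1u^2-10\epsilon_1|u|\ge7\epsilon_1u^2-5\epsilon_1.$$
By (A.1), $\epsilon_1\int u^2d\nu\le\epsilon_1|\nu|+\delta_2$. The claim follows from $|z|\le6L\epsilon_1(1+u^2)$.

*Case $\gamma\ge10\epsilon_1$.* Take $u=z/(L\gamma)-1$ and $j=d$, and put $\tau=1-1/(2L^2)\ge1/2$. There are four ranges of $u$.

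- If $u\ge0$, then $wz-\gamma\ge z/L-\gamma=\gamma u$.
- If $-\tau<u<0$, then $0<z<L\gamma$, so $|wz-\gamma|\le L^2\gamma$.
- If $-1\le u\le-\tau$, then $0\le z\le\gamma/(2L)$, so $\gamma-wz\ge\gamma|u|/2$.
- If $u<-1$, then $z<0$, so $\gamma-wz\ge\gamma+|z|/L=\gamma|u|$.

Hence, everywhere,
$$u^{2d+1}(wz-\gamma)\ge\frac\gamma2u^{2d+2}-(L^2+1)\gamma\tau^{2d}.$$
Also $u^{2d}\le4u^{2d+2}+\tau^{2d}$. Inserting both inequalities in (A.1), and using $\epsilon_1\le\gamma/10$, gives
$$\frac\gamma4\int u^{2d+2}d\nu\le(L^2+2)\gamma\tau^{2d}|\nu|+\delta_2.$$
Finally, $z_-\le L\gamma u^{2d+2}$ and $\tau^{2d}\le e^{-d/L^2}$. □

PROOF OF THEOREM 1. Let $\mathcal W_t$ be the linear span of the stage-$t$ tests, and let $\mathcal W_0$ consist of the constants. For $\omega\in\mathcal W_t$, let $\|\omega\|$ be the least $l_1$ norm of the coefficients in a representation by tests. Put $\bar\epsilon=\eta+\epsilon+e^{-d/L^2}$. Let $\ell_t$ refer to $\hat\pi$, with $\ell_{T+1}=0$.

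We claim that, for $t=T+1,\dots,1$ and every nonnegative $\omega\in\mathcal W_{t-1}$,
$$\bar E[\omega\ell_t]+\big|\bar E[\omega(V_t^o-v_t)]\big|\le C\big\{\bar\epsilon\,\bar E\omega+\delta\epsilon^{-K(d+1)}\|\omega\|\big\}. \tag{A.2}$$
The constants are enlarged at each of the $T$ steps. For $t=T+1$ the left side vanishes.

Assume (A.2) at stage $t+1$, and fix a nonnegative $\omega\in\mathcal W_{t-1}$. Fix a grid vector $\mathbf g=(g_b)_{b\in\mathcal A_t}$. Let $a$ be the treatment recommended when $\mathbf g_t=\mathbf g$, and let $a'$ be any treatment. Define
$$z=\{\Phi_t(H_t,a)-\Phi_t(H_t,a')\}^{\mathsf T}\theta_t,\qquad d\nu=\omega\,1\{\mathbf g_t(H_t)=\mathbf g\}\,d\bar P.$$
For $b\in\{a,a'\}$ and a nonnegative polynomial $p$ of degree at most $2d+2$, the function
$$\omega'=\omega\,1\{\mathbf g_t(H_t)=\mathbf g,\ A_t=b\}\,p(z)$$
is a nonnegative element of $\mathcal W_t$. Since $\|\theta_t\|_1\le1$, we have $\|\omega'\|\le4^{d+1}\|\omega\|\|p\|$. Moreover,
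$$\bar E[\omega'(Q_t^o-q_t)]=\bar E[\omega'(V^o_{t+1}-v_{t+1})]+\bar E[\omega'(v_{t+1}-q_t)].$$
Bound the first term by (A.2) and the second by (2.4). Under $\bar P$, the treatment $A_t$ is uniform given $H_t$, and $|q_t(H_t,b)-g_b|\le\epsilon$ when $\mathbf g_t=\mathbf g$. Therefore
$$\Big|\int p(z)\{Q_t^o(H_t,b)-g_b\}\,d\nu\Big|\le C\bar\epsilon\int p(z)\,d\nu+C\delta\epsilon^{-K(d+1)}\|\omega\|\|p\|. \tag{A.3}$$

Subtract the cases $b=a$ and $b=a'$, and use (2.3). The hypothesis of Lemma 2 holds with $\gamma=g_a-g_{a'}\in[0,1]$ and $\epsilon_1=C\bar\epsilon\ge\epsilon$. Since $2+1/\epsilon\le\epsilon^{-2}$, the lemma gives
$$\int z_-\,d\nu\le C\big\{\bar\epsilon|\nu|+\delta\epsilon^{-K(d+1)}\|\omega\|\big\}. \tag{A.4}$$

When $\mathbf g_t=\mathbf g$, (2.3) gives $\ell_t\le\eta+L\sum_{a'}z_-$. Summing (A.4) over $a'$ and over the at most $\epsilon^{-2S}$ grid vectors bounds the first term of (A.2). On the same event,
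$$V_t^o-v_t=\ell_t+Q_t^o(H_t,a)-q_t(H_t,a).$$
Thus (A.3) with $p=1$, summed over $\mathbf g$, bounds the second term. This proves (A.2).

The constant $\omega=1$ lies in $\mathcal W_{t-1}$ and has norm at most $\epsilon^{-K}$. Hence (A.2) and (2.1) give (3.1).

Now let $G''/G'\equiv\lambda$, $d=0$ and $\mathcal R=G(I)$. We repeat the induction with $\bar\epsilon=\epsilon$, changing only the passage from (A.3) to (A.4). Put $x_b=G^{-1}(g_b)$ and $X_b=m_t(H_t)+\Phi_t(H_t,b)^{\mathsf T}\theta_t$. Then
$$\frac{Q_t^o(H_t,b)-g_b}{G'(x_b)}=\int_0^{X_b-x_b}e^{\lambda y}\,dy.$$
The difference of these expressions for $b=a$ and $b=a'$ is $\tilde w(z-z_0)$. Here $z_0=x_a-x_{a'}\ge0$ is a bounded constant, and $\tilde w$ lies between two positive constants that depend only on $G$.

By (A.3), Lemma 2 applies to $z-z_0$ and $\tilde w$ with $\gamma=0$. The term $\gamma e^{-d/L^2}$ then vanishes. Since $z_-\le(z-z_0)_-$, (A.4) follows with $\bar\epsilon=\epsilon$. □

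## APPENDIX B: PROOF OF THEOREM 3

One reduction gives both parts. Divide the $N$ coordinates into $B$ blocks of length $l$, and write $x=(x_1,\dots,x_B)$ and $b=(b_1,\dots,b_B)$. Suppose that exactly $r$ of the blocks $b_j$ are nonzero, where $r$ is large, and call these blocks *active*. Take $\beta_0,\beta_1,\kappa$ from Lemma 1. Fix an integer $M$ with $(2^M-1)^{-1}\le\kappa/8$, and put $\mu=2^{-r}$.

*Step 1: covariates.* Given a pair $(x,y)$, draw $\alpha_1,\dots,\alpha_B$ independently and uniformly from $\mathbb F_2^M\setminus\{0\}$. Draw $X_j\in\mathbb F_2^{M\times l}$ uniformly subject to $\alpha_j^{\mathsf T}X_j=x_j^{\mathsf T}$, and discard the $\alpha_j$. Since $x$ is uniform, $X=(X_1,\dots,X_B)$ is uniform and independent of the $\alpha_j$.

The mean of $(-1)^{\alpha_j^{\mathsf T}X_jb_j}$ over $\alpha_j$ is $1$ if $X_jb_j=0$, and is $-1/(2^M-1)$ otherwise. Let $W$ be the number of active blocks with $X_jb_j=0$. In the parity case,
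$$E[y|X]=\rho\,\chi(X),\qquad\chi(X)=\Big(\frac{-1}{2^M-1}\Big)^{r-W}. \tag{B.1}$$
Thus $\chi=1$ on $\{W=r\}$, an event of probability $2^{-Mr}$, and $|\chi|\le\kappa/8$ elsewhere.

*Step 2: a sparse linear score.* We use the Chebyshev approximation of a conjunction (Nisan and Szegedy (1994)). Let $d=\lceil\sqrt{8r/\kappa}\rceil$, let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and put
$$p(i)=\mathsf T_d\big(i/(r-1)\big)\big/\mathsf T_d\big(r/(r-1)\big).$$
Since $\mathsf T_d(1+t)\ge1+d^2t$ for $t\ge0$, we have $p(r)=1$ and $|p(i)|\le\kappa/8$ for $0\le i\le r-1$. Define
$$z=\mu\{1-2p(W)\},\qquad w=\frac{1-2\chi}{1-2p(W)}.$$
Then $|w-1|\le\kappa$ and $\mu/2\le|z|\le2\mu$. Moreover, $z<0$ exactly on $\{W=r\}$.

Let the features $\phi$ include all parity functions of the entries of $X$ that involve at most $d$ blocks. Their number is $J_0\le(B2^{Ml})^d$. Each indicator $1\{X_jb_j=0\}$ is a combination of $2^M$ parities. So $z=\phi^{\mathsf T}\theta$, where $\theta$ has
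$$s\le(r2^M)^d=2^{O(\sqrt r\log r)}$$
nonzero entries. By Parseval's identity, $\|\theta\|_1\le2\mu\sqrt s\le\kappa$ for large $r$.

Choose $n\ge2J_0$. Add a vector $U$ of $n-J_0$ independent fair signs to the covariates and to the features, so that $J=n$.

*Step 3: simulating a trial.* For any function $\zeta$ of $U$ with values in $\{+,-\}$, the success probabilities
$$G\big(m_{\zeta(U)}(w,z)+Az\big)$$
define a law $P_\zeta\in\mathcal P_G$. Its optimal rule is $\pi^o=1\{W<r\}$, whatever $\zeta$ is. Each wrong decision costs at least $\mu/(2L)$.

From each LPN pair, generate $X$ as above, draw $U$ and $A$ independently, and let $Y=1$ with probability
$$\beta_0+A\beta_1\mu(1-2y/\rho). \tag{B.2}$$
This lies in $[0,1]$ for large $r$, and the simulation does not use $b$. In the parity case, (B.1) gives $E[Y|X,U,A]=\beta_0+A\beta_1wz$.

Now draw $\zeta$ uniformly at random and take $n$ subjects from $P_\zeta$. When their vectors $U$ are distinct, their values of $\zeta$ are independent fair signs. By (4.1), their outcomes then have the same conditional law as in the simulation. The two samples therefore differ in total variation by at most $n^22^{-n/2}$.

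*Step 4: solving LPN.* Suppose that
$$R_n\le2^{-(M+2)r}. \tag{B.3}$$
Run the estimator, within its time limit, on $n$ simulated subjects. In the parity case, Step 3 and Markov's inequality show that, with probability at least $4/5$,
$$P(\hat\pi\ne\pi^o)\le20LR_n/\mu\le2^{-Mr}/2.$$
On this event, a fresh LPN pair satisfies
$$E[y\,1\{\hat\pi(X,U)=0\}]=\rho E[\chi\,1\{\hat\pi=0\}]\ge\rho\{2^{-Mr}-P(\hat\pi\ne\pi^o)\}\ge\rho2^{-Mr}/2.$$
If $y$ is an independent fair sign, the same expectation is zero. The two cases can be distinguished with $O(4^{Mr})$ further pairs. The total time is polynomial in $n$ and $2^r$.

For (i), take $l=\lceil N^{1/3}\rceil$ and $B=r=l^2$. If necessary, pad the instance with fresh coordinates and a self-generated uniform secret for them. All blocks are active with probability at least $1-l^22^{-l}$. Here $J_0=2^{O(r)}$, so $n=2^{Cr}$ satisfies both $n\ge2J_0$ and (B.3) when $C$ is large. The time is $2^{O(r)}=2^{O(N^{2/3})}$.

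For (ii), take $l=1$, $B=N$ and $n=2J_0=O(N^d)$. For fixed $r$, (B.3) holds once $N$ is large. Since $d=O(\sqrt r)$, the time is $O(N^{C\sqrt r})$. □

## APPENDIX C: PROOF OF THEOREM 4

The estimators of Theorem 2 use the data only through at most $J^k$ expectations of functions bounded by $S^T$. The accuracy they require is coarser than $n^{-1/2}$ by a power of $n$. The restriction $J\le e^{\sqrt n}$ was needed only for sampling. This proves the upper bounds.

We prove the lower bound even for answers of accuracy $1/n$. The first step hides a treatment effect from all polynomials of low degree. The idea of placing the decision boundary in the tail and restoring the moments in the bulk is due to Diakonikolas et al. (2022a), for Massart noise.

**LEMMA 3.** *There is an integer $C_1$, depending only on $\kappa$, with the following property. Let $d\ge1$, $\bar d=C_1d$ and $s\ge1$. For $x$ uniform on $\{\pm1\}^s$, put $u(x)=(s\bar d)^{-1/2}\sum_ix_i$. There is a permutation-invariant function $D$, orthogonal to all polynomials of degree at most $d$, such that*
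$$1+D=w(1-u)\quad\text{with}\quad|w-1|\le\kappa.$$

PROOF. Let $\Omega=\{|u|\le\kappa/4\}$. Hoeffding's inequality gives $\tau:=P(\Omega^c)\le2e^{-\kappa^2\bar d/32}$. Every polynomial $p$ of degree at most $d$ on the cube satisfies $\|p\|_{L_2}\le e^d\|p\|_{L_1}$ (O'Donnell (2014), Theorem 9.22). Using Hölder's inequality and $Eu^4\le3$, we obtain
$$E|p|1_\Omega\ge(e^{-d}-\sqrt\tau)\|p\|_{L_2},\qquad|E\,pu1_{\Omega^c}|\le2\tau^{1/4}\|p\|_{L_2}.$$
For $C_1$ large, it follows that $|E\,pu1_{\Omega^c}|\le(\kappa/4)E|p|1_\Omega$.

By the Hahn–Banach theorem, there is a function $D_0$ supported on $\Omega$, with $|D_0|\le\kappa/4$, such that $E\,pD_0=E\,pu1_{\Omega^c}$ for all such $p$. Average $D_0$ over permutations of the coordinates, and set $D=D_0-u1_{\Omega^c}$. Then take $w=1$ off $\Omega$ and $w=(1+D_0)/(1-u)$ on $\Omega$. □

*Step 1: the family.* Let $s\le n^{1/5}$ be a multiple of $16\bar d$. Let $X$ be uniform on $\{\pm1\}^{J-1}$, and put $\phi=(1,X)$ and $\mu=\kappa/(1+\sqrt s)$. Draw uniformly a sign $\sigma$ and two disjoint sets $B_1,B_2$ of $s$ coordinates each. Define
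$$z=\mu\{1-u(\sigma X_{B_1})\},\qquad w=w(\sigma X_{B_1}),\qquad\zeta=\prod_{i\in B_2}X_i.$$
Then $\|\theta\|_1\le\kappa$, so $Q^o(X,a)=G(m_\zeta(w,z)+az)$ defines a law in $\mathcal P_G$. By (4.1),
$$Q^o(X,a)=\bar p_a+F_a(X),\qquad\bar p_a=\beta_0+a\beta_1\mu,$$
where
$$F_a(X)=a\beta_1\mu D(\sigma X_{B_1})+\zeta\cdot(\text{a function of }X_{B_1}).$$
Since $EF_a=0$, we have $\bar p_a\in G(I)$ and $|F_a|\le1$.

*Step 2: correlations.* Let $P_0$ be the law with success probability $\bar p_a$ in arm $a$. Let $\mathcal L$ and $\mathcal L'$ be the likelihood ratios of two independent draws from the family with respect to $P_0$. Then
$$\Gamma:=E_0[(\mathcal L-1)(\mathcal L'-1)]=\frac12\sum_{a=0}^1\frac{E[F_aF_a']}{\bar p_a(1-\bar p_a)}.$$
In particular, $|\Gamma|\le C$.

Let $o$ be the number of coordinates common to $B_1\cup B_2$ and $B_1'\cup B_2'$. Only Fourier coefficients on subsets of these coordinates contribute to $E[F_aF'_a]$. If $o<s$, none of the terms containing $\zeta$ or $\zeta'$ contributes.

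Write $\hat D_i$ for the common Fourier coefficient of $D$ on sets of size $i$. We have $\binom oi\le(o/s)^i\binom si$ and $\|\beta_1\mu D\|_{L_2}\le\|F_1\|_{L_2}\le1$. Hence, for $o<s$,
$$|\Gamma|\le C\sum_{i>d}\binom oi(\beta_1\mu\hat D_i)^2\le C(o/s)^{d+1}1\{o>d\}. \tag{C.1}$$

Put $j=4k+8$. For large $n$,
$$P(o\ge j)\le\{4s^2/(J-1)\}^j\le J^{-j/2}.$$
Choose the parameters as follows.

- If $k\le\sqrt{\log n}$, take $d=j$ and $s=16\bar d$.
- If $\sqrt{\log n}<k\le n^{1/6}$, take $d=\lceil\sqrt{\log n}\rceil$ and $s=16\bar d\,j\lceil e^{3d}\rceil$.

In both cases $j\le s\le n^{1/5}$ for large $n$, and $d+\log s\le C\Lambda(k,n)$. By (C.1), $|\Gamma|\le1/(2n^2)$ whenever $o<j$.

*Step 3: the queries are uninformative.* We use the standard correlation argument (see Feldman et al. (2017)). Fix a query $f$. Let $\Omega_f$ be the set of parameters for which $Ef-E_0f>1/n$, and let $\mathsf p$ be its prior probability. Integrating over $\Omega_f$ and applying the Cauchy–Schwarz inequality gives
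$$\frac{\mathsf p^2}{n^2}\le E_0\Big[\int_{\Omega_f}(\mathcal L-1)\Big]^2\le\frac{\mathsf p^2}{2n^2}+CJ^{-j/2}.$$
Since $n\le J$, this yields $\mathsf p\le CJ^{-k-1}$. Negative deviations satisfy the same bound.

Let the answer to $f$ be $E_0f$ whenever that is admissible, and $Ef$ otherwise. Fix the estimator's internal randomness. Consider the at most $J^k$ queries that it makes when all answers are those of $P_0$, and let $\pi_0$ be its output in that case. By a union bound, it outputs $\pi_0$ with prior probability at least $1-2C/J\ge3/4$.

*Step 4: a fixed rule has large regret.* Split $B_1$ into $16\bar d$ equal groups. By the Paley–Zygmund inequality and symmetry, each group sum is at least half the square root of the group size with probability at least $3/32$. Therefore
$$P\{u(X_{B_1})\ge2\}\ge(3/32)^{16\bar d}.$$
On this event, $z\le-\mu$ if $\sigma=1$ and $z\ge3\mu$ if $\sigma=-1$. For fixed $B_1$ and $B_2$, the regrets of $\pi_0$ under the two signs thus add up to at least $(\mu/L)(3/32)^{16\bar d}$.

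It follows that $\pi_0$ incurs half this amount with prior probability at least $1/2$. By Step 3, the estimator does so with prior probability at least $1/4$. Its average regret is at least
$$cs^{-1/2}e^{-Cd}\ge e^{-C\Lambda(k,n)}.$$

It remains to treat $k>n^{1/6}$, where $\Lambda\ge(\log n)/6$. Take a constant main effect in the interior of $I$ and the constant scores $z=\pm c/n$. For small $c$, both laws are within $1/n$ in total variation of the law with $z=0$, so they admit the same answers. Every rule has regret at least $c/(2Ln)\ge e^{-C\Lambda}$ under one of them. □

## REFERENCES

BIAN, Z., MOODIE, E. E. M., SHORTREED, S. M., LAMBERT, S. D. and BHATNAGAR, S. (2024). Variable selection for individualised treatment rules with discrete outcomes. *J. R. Stat. Soc. Ser. C* **73**. arXiv:2205.13609.

BLUM, A., KALAI, A. and WASSERMAN, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* **50** 506–519.

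CHANDRASEKARAN, G., KONTONIS, V., STAVROPOULOS, K. and TIAN, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*. arXiv:2501.09851.

CHEN, S., KOEHLER, F., MOITRA, A. and YAU, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and evolvability. In *NeurIPS*.

DIAKONIKOLAS, I., KONTONIS, V., TZAMOS, C. and ZARIFIS, N. (2020). Learning halfspaces with Tsybakov noise. Preprint.

DIAKONIKOLAS, I., KANE, D. M., KONTONIS, V., TZAMOS, C. and ZARIFIS, N. (2022a). Learning general halfspaces with general Massart noise under the Gaussian distribution. In *STOC*.

DIAKONIKOLAS, I., KANE, D. M., MANURANGSI, P. and REN, L. (2022b). Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*.

FELDMAN, V., GRIGORESCU, E., REYZIN, L., VEMPALA, S. and XIAO, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64** Art. 8.

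GAIL, M. H., WIEAND, S. and PIANTADOSI, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71** 431–444.

GAO, Z. and HASTIE, T. (2021). Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

GOLLAKOTA, A., GOPALAN, P., KLIVANS, A. and STAVROPOULOS, K. (2023). Agnostically learning single-index models using omnipredictors. In *NeurIPS*.

HÉBERT-JOHNSON, Ú., KIM, M. P., REINGOLD, O. and ROTHBLUM, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*.

KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45** 983–1006.

KITAGAWA, T. and TETENOV, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* **86** 591–616.

MURPHY, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. Ser. B* **65** 331–366.

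MURPHY, S. A. (2005). A generalization error for Q-learning. *J. Mach. Learn. Res.* **6** 1073–1097.

NISAN, N. and SZEGEDY, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

OH, E. J., QIAN, M. and CHEUNG, Y. K. (2022). Generalization error bounds of dynamic treatment regimes in penalized regression-based learning. *Ann. Statist.* **50** 2047–2071.

QIAN, M. and MURPHY, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.* **39** 1180–1210.

ROBINS, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics* 189–326. Springer, New York.

SAKAGUCHI, S. (2021). Estimation of optimal dynamic treatment assignment rules under policy constraints. arXiv:2106.05031.

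SHALEV-SHWARTZ, S., SHAMIR, O. and SRIDHARAN, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* **40** 1623–1646.

SHI, C., FAN, A., SONG, R. and LU, W. (2018). High-dimensional A-learning for optimal dynamic treatment regimes. *Ann. Statist.* **46** 925–957.

TCHETGEN TCHETGEN, E. J., ROBINS, J. M. and ROTNITZKY, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* **97** 171–180.

VALIANT, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* **62** Art. 13.
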